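\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\always}{\square}
\newcommand{\eventually}{\lozenge}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Second-Order Cone Encodings of Belief Space Planning for Risk Signal Temporal Logic and Their Worst-Case Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planning for Risk Signal Temporal Logic (RiSTL) in Gaussian belief space was recently cast as a mixed-integer semidefinite program, which reduces to a mixed-integer second-order cone program (MISOCP) when the model is diagonal. We ask whether the semidefinite constraints can be removed for other models, and at what price. We assume bounded workspaces and inputs, and sensors whose information is a maximum of Schur complements of affine matrices. For arbitrary linear dynamics and horizon $T$, we give an exact MISOCP with $O(T^2)$ three-dimensional cones and no new binary variables. This size is optimal in the worst case. In fixed state dimension $n\ge2$, an exact encoding of one ``always'' constraint can require $\Omega(T^2)$ semidefinite blocks of order at most $n$, however many integer variables it uses, whereas $O(T)$ blocks of order $n+1$ suffice. For every formula in one risk predicate, we determine the worst-case number of cones up to constants. Without integer variables, a nearly quadratic lower bound persists at inverse-polynomial accuracy.
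\end{abstract}

\section{Introduction}
Signal Temporal Logic~\cite{maler} describes missions such as \textit{a drone should keep clear of a wall throughout its flight and pass over a landing site once a minute}. When the drone knows its position only through a filter, each requirement becomes a bound on risk, and the motion affects the risk through the quality of the measurements~\cite{platt}. Risk Signal Temporal Logic (RiSTL) in belief space expresses such tasks~\cite{vahs}.

Han, Verhagen, Liang, and Tumova~\cite{han} recently showed that these tasks can be solved to global optimality. They describe the belief by its mean and precision matrix, relax the filter update as in~\cite{bostrom}, and obtain an exact mixed-integer convex program. In state dimension $n$, it has a matrix inequality of order $2n$ at each time step. Their implementation takes the dynamics, noise, prior, and sensor to be diagonal. The program then becomes a mixed-integer second-order cone program (MISOCP), for which mature solvers exist. Even a double integrator falls outside this case. We therefore ask whether an exact MISOCP exists without diagonality, and how large it must be.

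The matrix inequalities cannot simply be converted one at a time by a general rule. The semidefinite cone of order three has no second-order cone representation~\cite{fawzi}, and no semidefinite cone can be represented by smaller ones~\cite{averkov}. On the other hand, the variance of one linear estimate is second-order cone representable in the weights of fixed measurements~\cite{lobo,sagnol}. Dutta, Wilde, and Smith~\cite{dutta} use the related idea of optimizing over linear filters to write sensor scheduling as a mixed-integer quadratic program, with a number of variables quadratic in the horizon. Our construction builds on these ideas.

Our main work is on lower bounds. The criteria in~\cite{fawzi,averkov,scheiderer} concern whether a representation by small blocks exists. Bounds on the number of blocks are known for combinatorial polytopes~\cite{fawziparrilo} and for approximations of high-dimensional semidefinite cones~\cite{song}. Here the dimension is fixed and a representation exists, so we must show that predicates at different times cannot share their cones. The reason is that they depend on the same past measurements in different directions, and a small block can supply curvature in only a few of them.

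We make three contributions, for bounded workspaces and inputs and for a sensor class that includes the affine and quadratic lights of~\cite{han}. First, we construct an exact MISOCP with $O(T^2)$ cones for arbitrary linear dynamics, and an exact encoding with $O(T)$ blocks of order $n+1$ (Theorems~\ref{thm:soc} and~\ref{thm:sdp}). Second, for formulas in one risk predicate, we show that a combinatorial weight of the formula gives the worst-case number of blocks of any order from $2$ to $n$, up to constants (Theorems~\ref{thm:soc} and~\ref{thm:exact}). The weight is linear in $T$ for ``eventually'' and quadratic for ``always''. Third, for ``always'' and encodings without integer variables, we prove a lower bound of $T^{2-\gamma}$ for each $\gamma\in(0,1)$, at an accuracy that is inverse-polynomial in $T$ (Theorem~\ref{thm:approx}). Our hard instances are time-invariant single integrators whose process noise is small depending on the horizon and the formula.

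\section{Preliminaries}
\subsection{Gaussian Belief Dynamics}
We use the belief dynamics of~\cite{han}, which assume maximum likelihood observations. The mean $\mu_t\in\R^n$ and the precision $\Lambda_t=\Sigma_t^{-1}$ start from given $\mu_0$ and $\Lambda_0\succ0$ and satisfy
\begin{equation}\label{eq:dyn}
\mu_{t+1}=A_t\mu_t+B_tu_t,\qquad
\Lambda_{t+1}=(A_t\Sigma_tA_t^\top+W_t)^{-1}+H_{t+1}^\top V_{t+1}(\mu_{t+1})^{-1}H_{t+1}
\end{equation}
for $t=0,\dots,T-1$. Here $W_t\succ0$ and $V_t(\mu)\succ0$ are the process and measurement noise covariances. An input trajectory $u$ is \textit{admissible} if $u_t\in\mathcal U$ and $\mu_t\in\mathcal X$ at all times, where $\mathcal U$ and $\mathcal X$ are bounded polytopes.

\subsection{Risk Signal Temporal Logic and Witnesses}
The risk, uncertainty, and control-magnitude predicates of~\cite{han} have the values
\begin{equation}\label{eq:pred}
h^p_t=N^\top\mu_t-D-\kappa\sqrt{N^\top\Sigma_tN},\qquad
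h^p_t=\varepsilon-\tr\Sigma_t,\qquad
h^p_t=u_{\max}-\|u_t\|_2,
\end{equation}
respectively. Here $N\ne0$, and $\kappa=\sqrt2\erf^{-1}(1-2\tau)>0$ for a risk level $\tau\in(0,1/2)$. A formula $\varphi$ combines predicates by conjunction, disjunction, and the bounded operators always ($\always_I$), eventually ($\eventually_I$), and until, within the horizon $T$. Its robustness $\rho^\varphi(u)$ is a nested minimum and maximum of the values $h^p_t$. We call a pair $(p,t)$ an \textit{occurrence}. The truth of $\varphi$ at time zero is a monotone Boolean function of the occurrences.

\begin{definition}[Witness weight]
A \emph{witness} is an inclusion-minimal set $\mathcal S$ of occurrences whose truth makes $\varphi$ true. The \emph{weight} of $\varphi$ is
\[
\omega(\varphi):=\max_{\text{witnesses }\mathcal S}\ \sum_{(p,t)\in\mathcal S}(t+1).
\]
\end{definition}

By distributivity, $\rho^\varphi=\max_{\mathcal S}\min_{(p,t)\in\mathcal S}h^p_t$. The standard encoding~\cite{belta} assigns a binary variable $z$ to each occurrence. Its \textit{logic constraints} are linear, and they are solvable exactly when the occurrences with $z=1$ contain a witness.

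\section{Problem Formulation}
\subsection{Sensor Model}
As in~\cite{han}, the sensor is a maximum of matrix-concave pieces in the semidefinite order. We require each piece to have an explicit description.

\begin{assumption}\label{as:sensor}
For each $t$ there are affine symmetric matrix functions $L_t^{(0)},\dots,L_t^{(K)}$ of a common order, partitioned so that $L_{22}\succ0$ on $\mathcal X$ or $L_{22}$ is empty. Their Schur complements $J_t^{(i)}=L_{11}-L_{12}L_{22}^{-1}L_{21}$ satisfy $J_t^{(i)}(\mu)\preceq V_t(\mu)^{-1}$ on $\mathcal X$. At each $\mu\in\mathcal X$ equality holds for some $i$, and we call such a piece \emph{active}.
\end{assumption}

Every affine $V_t^{-1}$ qualifies, whether or not it is diagonal. So do the lights $(m_{\mathrm{light}}-\beta\|\mu-q\|^2)I$ of~\cite{han}, with
$L=\left[\begin{smallmatrix}m_{\mathrm{light}}&\sqrt\beta(\mu-q)^\top\\ \sqrt\beta(\mu-q)&I\end{smallmatrix}\right]\otimes I$.
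Each piece is active on a compact set, where $L\succ0$. Hence the condition numbers of the matrices $L$ of active pieces have a finite upper bound $\chi$. The constants in our upper bounds depend only on the matrix dimensions, $K$, $\chi$, and the number of predicates.

\subsection{Conic Encodings}
For $\epsilon\in\R$, let $\F_\epsilon$ be the set of pairs $(u,\eta)$ with $u$ admissible and $0\le\eta\le\rho^\varphi(u)-\epsilon$. The planning problem is to minimize a cost, such as $\alpha\sum_t\|u_t\|^2-\eta$, over $\F_0$.

\begin{definition}[Encoding]
An \emph{encoding of order $k$} is a finite system of non-strict linear inequalities and linear matrix inequalities in $(u,\eta)$ and auxiliary real and integer variables. The matrix inequalities have orders between $2$ and $k$ and are called \emph{blocks}. Let $\widehat\F$ be the projection of the solution set to $(u,\eta)$. The encoding is \emph{exact} if $\widehat\F=\F_0$, and \emph{$\epsilon$-accurate} if $\F_\epsilon\subseteq\widehat\F\subseteq\F_{-\epsilon}$.
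\end{definition}

An exact encoding is sound and complete, and it preserves the optimal inputs for every cost. A block of order two is a three-dimensional second-order cone, and we write it as $x^2\le ab$, with $a,b\ge0$ understood. The constraint $\|x\|_2\le\sigma$ on $x\in\R^l$ amounts to the $l$ blocks $x_i^2\le\sigma\pi_i$ with $\sum_i\pi_i\le\sigma$. Thus the encodings of order two are the MISOCPs, with each cone counted by its dimension.

\begin{problem}
For which $k$ does an exact encoding of order $k$ exist, and how many blocks does it need?
\end{problem}

\section{Mixed-Integer Conic Reformulations}
\subsection{Reformulation of the Sensor}
The set $\{L:I/\chi\preceq L\preceq I\}$ is compact and lies in the interior of the semidefinite cone. We cover it by finitely many cubes inside the cone and split their vertices into rank-one terms. This gives $O(1)$ nonzero vectors $g_j$ such that every $L\succ0$ with condition number at most $\chi$ is a nonnegative combination of the $g_jg_j^\top$. At each time, binary variables select one piece $i$, and big-$M$ constraints impose
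\begin{equation}\label{eq:weights}
L_t^{(i)}(\mu_t)=\sum_jm_{t,j}\,g_jg_j^\top,\qquad m_{t,j}\ge0.
\end{equation}
These constraints are linear, and they are solvable whenever the selected piece is active. For a matrix $Y$ with $l$ columns and a symmetric $S$ of order $l$, let $\mathcal N_t(Y,S)$ denote the system
\begin{equation}\label{eq:N}
\sum_jg_jr_j^\top=\begin{bmatrix}Y\\0\end{bmatrix},\qquad
\sum_jS_j=S,\qquad
\begin{bmatrix}S_j&r_j\\r_j^\top&m_{t,j}\end{bmatrix}\succeq0
\end{equation}
in new variables $r_j,S_j$. It has $O(1)$ blocks of order $l+1$.

\begin{lemma}\label{lem:sensor}
Constraints~\eqref{eq:weights} and $\mathcal N_t(Y,S)$ imply $S\succeq Y^\top V_t(\mu_t)Y$. If \eqref{eq:weights} holds with an active piece, then $\mathcal N_t(Y,Y^\top V_t(\mu_t)Y)$ is solvable for every $Y$.
\end{lemma}
\begin{proof}
We drop the indices $t$ and $i$. Given $a\in\R^l$, let $y=Ya$, $\zeta_1=Vy$, and $\zeta=(\zeta_1,-L_{22}^{-1}L_{21}\zeta_1)$. Evaluating block $j$ at $(a,-g_j^\top\zeta)$ and summing gives
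\[
a^\top Sa\ge2\zeta_1^\top y-\zeta^\top L\zeta=2\zeta_1^\top y-\zeta_1^\top J\zeta_1\ge y^\top Vy.
\]
For an active piece, let $c_j=[Y^\top\ 0]L^{-1}g_j$, $r_j=m_jc_j$, and $S_j=m_jc_jc_j^\top$. Then \eqref{eq:N} holds with $S=Y^\top(L^{-1})_{11}Y=Y^\top VY$.
\end{proof}

\subsection{Reformulation of the Predicates}
The predicates use $\Lambda_t$ only through the scalars $\theta_t(N):=1/(N^\top\Sigma_tN)$. We bound each scalar by exhibiting a linear estimator, scaled as in optimal design~\cite{sagnol}. With new variables $\theta,q_j,y_j,f_j,s_j$, we impose
\begin{equation}\label{eq:adjoint}
\begin{gathered}
q_t=\theta N,\qquad f_j=q_j-H_j^\top y_j,\qquad q_{j-1}=A_{j-1}^\top f_j,\qquad \mathcal N_j(y_j,s_j)\qquad(1\le j\le t),\\
q_0^\top\Sigma_0q_0+\sum_{j=1}^t\big(f_j^\top W_{j-1}f_j+s_j\big)\le\theta .
\end{gathered}
\end{equation}
Bounding each square in the last line separately, we obtain $O(t+1)$ blocks of order two.

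\begin{lemma}\label{lem:adjoint}
Constraints~\eqref{eq:weights} and~\eqref{eq:adjoint} imply $0\le\theta\le\theta_t(N)$. If \eqref{eq:weights} holds with active pieces, then \eqref{eq:adjoint} is solvable for every such $\theta$.
\end{lemma}
\begin{proof}
Woodbury's identity applied to~\eqref{eq:dyn} gives
\[
q^\top\Sigma_jq=\min_y\ (q-H_j^\top y)^\top(A_{j-1}\Sigma_{j-1}A_{j-1}^\top+W_{j-1})(q-H_j^\top y)+y^\top V_j(\mu_j)y.
\]
We apply this for $j=t,\dots,1$ and use Lemma~\ref{lem:sensor}. The left side of the last line of~\eqref{eq:adjoint} is then at least $\theta^2/\theta_t(N)$, and active pieces attain this value. Finally, $\theta^2/\theta_t(N)\le\theta$ is equivalent to $0\le\theta\le\theta_t(N)$.
\end{proof}

For an occurrence with binary variable $z$, we impose one of the following, according to its type:
\begin{subequations}\label{eq:atoms}
\begin{align}
&\pi^2\le\theta z,\quad z^2\le\pi\sigma, && N^\top\mu_t-D-\kappa\sigma\ge\eta-M(1-z),\\
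&z^2\le\theta^{(i)}\sigma_i\quad(1\le i\le n), && \varepsilon-\textstyle\sum_i\sigma_i\ge\eta-M(1-z),\\
&\|\tilde u\|_2\le\sigma,\quad\|\tilde u-u_t\|_\infty\le M(1-z), && u_{\max}-\sigma\ge\eta-M(1-z).
\end{align}
\end{subequations}
Each $\theta$ has its own copy of~\eqref{eq:adjoint}, as does each $\theta^{(i)}$ with the unit vector $e_i$ in place of $N$.

\subsection{Final Formulations}
\begin{theorem}[Exact MISOCP]\label{thm:soc}
Under Assumption~\ref{as:sensor}, there is an exact encoding of order two whose only integer variables select occurrences and sensor pieces. Besides the logic constraints, it has $O(T^2)$ blocks and linear inequalities. With polynomially many further binary variables and linear inequalities, $O(\omega(\varphi))$ blocks suffice.
\end{theorem}
\begin{proof}
We combine the mean dynamics, admissibility, $\eta\ge0$, the logic constraints, \eqref{eq:weights}, \eqref{eq:adjoint}, and~\eqref{eq:atoms}. If $z=1$, Lemma~\ref{lem:adjoint} gives $\sigma\ge\theta^{-1/2}\ge(N^\top\Sigma_tN)^{1/2}$ for a risk predicate and $\sigma_i\ge e_i^\top\Sigma_te_i$ for an uncertainty predicate. Hence $z=1$ implies $h^p_t\ge\eta$ for all three types, and $\widehat\F\subseteq\F_0$.

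Conversely, let $(u,\eta)\in\F_0$. We select active pieces and exactly the occurrences of one witness on which $h^p_t\ge\eta$. For these occurrences, Lemma~\ref{lem:adjoint} makes the bounds above tight. We set all auxiliary variables of the other occurrences to zero. This solves the system for a large $M$, which can be chosen uniformly because $\F_0$ is compact. There are $O(T)$ occurrences, and one at time $t$ needs $O(t+1)$ constraints.

In the solution just described, all blocks of unselected occurrences are diagonal, so at most $r=O(\omega(\varphi))$ blocks are not. By compactness, all entries are bounded uniformly over $\F_0$. We introduce $r$ new positive semidefinite matrices of order two. We then replace each original block by the requirement that its matrix is diagonal and nonnegative, or equals one of the new matrices. Binary variables and big-$M$ constraints express this disjunction, and the projection does not change.
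\end{proof}

Larger blocks allow all occurrences to share one precision trajectory. The order $2n$ of~\cite{han} can be lowered by adding the process noise one direction at a time.

\begin{theorem}[Linear size at order $n+1$]\label{thm:sdp}
Under Assumption~\ref{as:sensor}, there is an exact encoding of order $n+1$ whose only integer variables select occurrences and sensor pieces. Besides the logic constraints, it has $O(T)$ blocks and linear inequalities.
\end{theorem}
\begin{proof}
We use symmetric variables $\Gamma_t$ with $\Gamma_0=\Lambda_0$. At step $t$, write $W_t=\sum_{i=1}^nw_iw_i^\top$ and let $\mathcal V_i$ be the range of $[A_t\ w_1\cdots w_i]$. With new symmetric $Z_0,\dots,Z_n,S$ and a new matrix $Y$ with $n$ columns, we impose
\begin{gather*}
A_t^\top Z_0A_t\preceq\Gamma_t,\qquad
(x+\beta w_i)^\top Z_i(x+\beta w_i)\le x^\top Z_{i-1}x+\beta^2\quad\forall x\in\mathcal V_{i-1},\ \beta\in\R,\\
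\Gamma_{t+1}=Z_n+H_{t+1}^\top Y+Y^\top H_{t+1}-S,\qquad\mathcal N_{t+1}(Y,S).
\end{gather*}
These are $O(1)$ blocks of order at most $n+1$. For $x\in\mathcal V_i$, let $F_i(x)$ be the minimum of $x_0^\top\Lambda_tx_0+\sum_{j\le i}\beta_j^2$ subject to $A_tx_0+\sum_{j\le i}\beta_jw_j=x$. Each $F_i$ is a quadratic form, and $F_n$ has the matrix $(A_t\Sigma_tA_t^\top+W_t)^{-1}$. If $\Gamma_t\preceq\Lambda_t$, induction on $i$ gives $x^\top Z_ix\le F_i(x)$ on $\mathcal V_i$. Since $H^\top Y+Y^\top H-Y^\top VY\preceq H^\top V^{-1}H$, Lemma~\ref{lem:sensor} gives $\Gamma_{t+1}\preceq\Lambda_{t+1}$. Equality is attained at all times by active pieces, $Y=V^{-1}H$, and matrices $Z_i$ that represent the $F_i$. We may therefore replace each copy of~\eqref{eq:adjoint} by $\theta\ge0$ and $\theta NN^\top\preceq\Gamma_t$.
\end{proof}

\section{Theoretical Analysis}
We now show that the number of blocks in Theorem~\ref{thm:soc} and the order in Theorem~\ref{thm:sdp} are optimal in the worst case.

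\subsection{A Hard Single Integrator}
Fix $n\ge2$ and $\kappa>0$. Let $E(\mu)$ be the symmetric matrix whose first row and first column equal $\mu$ and whose other entries vanish. Then $E(\mu)e_1=\mu$ and $\|E(\mu)\|\le\|\mu\|_1$. For a noise level $w>0$, consider
\begin{equation}\label{eq:hard}
\begin{gathered}
A_t=B_t=H_t=I,\qquad W_t=we_1e_1^\top+w^2I,\qquad V_t(\mu)^{-1}=I+E(\mu),\\
\mu_0=\pm e_1/4,\qquad\Lambda_0=\operatorname{diag}(\lambda+1,\dots,\lambda+n)-E(\mathbf 1),\qquad\lambda=n+256\kappa^2,
\end{gathered}
\end{equation}
with $\mathcal X=\{\|\mu\|_1\le1/2\}$ and $\mathcal U=\{\|u\|_1\le1\}$. Assumption~\ref{as:sensor} holds with one affine piece and $\chi=3$, and $\Lambda_0\succeq(1+256\kappa^2)I$. Let $p$ be the risk predicate with $N=e_1$ and $D=0$. Its value is
\[
h_t=e_1^\top\mu_t-\kappa\theta_t^{-1/2},\qquad\theta_t:=\theta_t(e_1)=\min\{v^\top\Lambda_tv:e_1^\top v=1\}.
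\]

For an integer $b\ge0$ and a matrix $X$ with rows $\xi_1^\top,\xi_2^\top,\dots$, we define
\begin{equation}\label{eq:Q}
d_b=\lfloor b/3\rfloor,\qquad v_b=\Big(1,\frac1{\lambda+2+b},\dots,\frac1{\lambda+n+b}\Big)^{\!\top},\qquad Q_b(X)=\sum_{i=1}^{d_b}(\xi_i^\top v_b)^2.
\end{equation}
Any $n$ of the $v_b$ are linearly independent, because $a^\top v_b$ has at most $n-1$ roots in $b$ when $a\ne0$. The next lemma finds the constraints $s_b\ge Q_b(X)$ inside the planning problem.

\begin{lemma}\label{lem:normal}
There is $C=C(n,\kappa)$ with the following property. Let $\varphi$ be a formula in $p$ alone with $\omega(\varphi)>6$. There are a sign in~\eqref{eq:hard}, a set $\B\subseteq\{3,\dots,T\}$ with $\sum_{b\in\B}d_b\ge(\omega(\varphi)-6)/18$, and numbers $c_b\ge T^{-C}$ such that the following holds for $0<w\le T^{-C}$. With $d=\max_{b\in\B}d_b$, an affine map takes
\[
\mathcal D=\{(X,s)\in\R^{d\times n}\times\R^\B:\|X\|_F\le1/(8\sqrt n),\ \|s\|_\infty\le1\}
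\]
to admissible inputs, and on $\mathcal D$:
\begin{enumerate}
\item[(a)] $\rho^\varphi\ge0$ if and only if $h_b\ge0$ for all $b\in\B$. If $\varphi=\always_{[0,T]}p$, then $h_t\ge1/40$ for $t\notin\B$.
\item[(b)] $G_b:=h_b/(wc_b)$ is concave and semialgebraic in $(X,s)$. It extends to an analytic function of $(w,X,s)$ at $w=0$, and $|G_b-s_b+Q_b(X)|\le wT^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(Choice of times)} Let $\mathcal S$ be a witness of weight $\omega(\varphi)$, viewed as a set of times. Since $\lfloor t/3\rfloor\ge(t+1)/6$ for $t\ge3$, we have $\sum_{t\in\mathcal S}d_t\ge(\omega(\varphi)-6)/6$. Some residue $\varrho\in\{0,1,2\}$ modulo $3$ carries a third of this sum. Let $\B$ consist of the times $b\ge3$ in $\mathcal S$ with this residue, and let $t_i=\varrho+3i-2$ for $1\le i\le d$. The times $t_i$ and $t_i+1$ both precede $b\in\B$ if $i\le d_b$, and both follow it otherwise.

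\textit{(Nominal trajectory)} We use nominal means $a_te_1$, with $a_t=1/4$ for $t\in\mathcal S\setminus\B$ and $a_t=-1/4$ for $t\notin\mathcal S$. This fixes the sign of $\mu_0$. At $w=0$, the nominal precision is
\[
\Lambda_t^0=\Lambda_0+tI+(a_1+\dots+a_t)e_1e_1^\top\succeq\Lambda_0.
\]
Let $\theta_t^0$ be the corresponding value of $\theta_t$, so that $\kappa(\theta_t^0)^{-1/2}\le1/16$. The intermediate value theorem lets us choose $a_b\in[0,1/16]$, successively for $b\in\B$, with $a_b=\kappa(\theta_b^0)^{-1/2}$. The minimizer defining $\theta_b^0$ is $v_b$, since multiples of $e_1e_1^\top$ do not affect it. We set $c_b=\frac\kappa2(\theta_b^0)^{-3/2}$.

\textit{(Perturbation)} We add $\xi_i$ to the mean at time $t_i$, subtract $\xi_i$ at time $t_i+1$, and add $wy_be_1$ at each time $b\in\B$. Here $y$ is the affine function of $(X,s)$ defined by the triangular system
\begin{equation}\label{eq:y}
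s_b=\frac{y_b}{c_b}+\bar y_b-\ell_b(X),\qquad
\ell_b(X)=\sum_{t<b}(e_1^\top\Lambda_t^0v_b)^2+2\sum_{i\le d_b}(e_1^\top\Lambda_{t_i}^0v_b)(\xi_i^\top v_b),
\end{equation}
where $\bar y_b=\sum_{b'\in\B,\,b'\le b}y_{b'}$. We write $O^*(x)$ for a quantity bounded by $x$ times a power of $T$ that depends only on $n$ and $\kappa$. If $\bar y_-$ is the partial sum preceding $\bar y_b$, then $(1+c_b)\bar y_b=\bar y_-+c_b(s_b+\ell_b)$. Hence $y=O^*(1)$ on $\mathcal D$, and the inputs are admissible for $w\le T^{-C}$ with $C$ large.

\textit{(Proof of (a))} We have $\Sigma_t\preceq\Sigma_0+tW_0$, so $\kappa\theta_t^{-1/2}\le1/10$ for such $w$. Also $\|\xi_i\|_1\le1/8$. Therefore $h_t\ge1/40$ on $\mathcal S\setminus\B$, and $h_t<0$ outside $\mathcal S$. Every other witness contains a time outside $\mathcal S$, which proves (a).

\textit{(Proof of (b))} The eigenvalues of all precision matrices lie between a positive constant and $O(T)$. Expanding~\eqref{eq:dyn} gives
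\[
\Lambda_{t+1}=\Lambda_t-w(\Lambda_te_1)(\Lambda_te_1)^\top+I+E(\mu_{t+1})+O^*(w^2).
\]
Each perturbation $\xi_i$ is cancelled one step later. Thus $\Lambda_te_1=k_t+O^*(w)$, where $k_{t_i}=\Lambda_{t_i}^0e_1+\xi_i$ and $k_t=\Lambda_t^0e_1$ at all other times. Summing the expansion gives
\[
\Lambda_b=\Lambda_b^0+w\Big(\bar y_be_1e_1^\top-\sum_{t<b}k_tk_t^\top\Big)+O^*(w^2).
\]
The derivative of $\theta_b$ at $\Lambda_b^0$ in a direction $\Delta$ is $v_b^\top\Delta v_b$. Hence
\[
h_b=wy_b+wc_b\big(\bar y_b-\ell_b(X)-Q_b(X)\big)+O^*(w^2)=wc_b\big(s_b-Q_b(X)\big)+O^*(w^2),
\]
which is the stated estimate. The function $h_b$ is semialgebraic. It is analytic in $(w,X,s)$ and vanishes at $w=0$, so $G_b$ extends analytically. Finally, the prediction step is monotone and matrix-concave in $\Lambda_t$, since it is the minimum $F_n$ in the proof of Theorem~\ref{thm:sdp}. Thus $\Lambda_b$, $\theta_b$, and $h_b$ are concave in the means.
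\end{proof}

\subsection{Lower Bound for Exact Encodings}
We use the factorization principle of~\cite{gpt}. Consider a solvable system of linear matrix inequalities $M_i\succeq0$ in real variables, where linear inequalities are included with order one. If an affine function $\ell$ is bounded below on the solutions, there are constant matrices $Y_i\succeq0$ with
\begin{equation}\label{eq:dual}
\ell=\inf\ell+\sum_i\langle Y_i,M_i\rangle\quad\text{on the solution set.}
\end{equation}
Indeed, restrict to the affine hull of the solutions and compress each $M_i$ to its range at a relative interior point. The system becomes strictly feasible, and \eqref{eq:dual} is semidefinite duality.

The next lemma is a second-order form of~\eqref{eq:dual}. It follows the local viewpoint of~\cite{scheiderer} while counting blocks. A related dimension count for a single block appears in~\cite{lishu}.

\begin{lemma}[Shared curvature]\label{lem:curv}
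Let $\mathcal K$ be a projection of the solutions of a finite mixed-integer system of linear inequalities and $r$ blocks of order at most $k$. Let $\psi:U\to\mathcal K$ be semialgebraic and $C^2$ on an open ball $U$. Then there are $X_0\in U$ and subspaces $\mathcal E_j$ with
\[
1\le\dim\mathcal E_j\le k-1,\qquad\sum_j\dim\mathcal E_j\le rk^2/4,
\]
such that the following holds. If an affine function $\ell$ vanishes at $\psi(X_0)$ and is nonnegative on $\mathcal K$ near that point, then $\nabla^2(\ell\circ\psi)(X_0)=\sum_jP_j$, where $P_j\succeq0$ has its range in $\mathcal E_j$.
\end{lemma}
\begin{proof}
Fixing the integer variables writes $\mathcal K$ as a countable union of convex semialgebraic sets. For one of them, $\mathcal C$, the semialgebraic set $\psi^{-1}(\mathcal C)$ has positive measure and thus contains a ball. On that ball we choose the auxiliary variables as semialgebraic functions of $X$. Such functions are $C^1$ outside a set of lower dimension~\cite{bcr}. On a smaller ball with center $X_0$, the matrices $M_i(X)$, including those of order one, are therefore $C^1$ and have constant rank.

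Since $\mathcal C$ is convex, $\ell$ is nonnegative on all of $\mathcal C$. By~\eqref{eq:dual}, $\ell(\psi(X))=\sum_i\langle Y_i,M_i(X)\rangle$. Every term vanishes at $X_0$, so $Y_i$ is supported on $\ker M_i(X_0)$. The term is identically zero if $M_i$ has rank zero or full rank, and in particular for every linear inequality.

We partition each remaining $M_i$ along the range and kernel of $M_i(X_0)$. Constant rank gives
\[
M_{22}=M_{21}M_{11}^{-1}M_{12}=R_i(\Delta)^\top R_i(\Delta)+o(\|\Delta\|^2)\quad\text{at }X_0+\Delta,
\]
where $R_i$ is the derivative of $M_{11}^{-1/2}M_{12}$ at $X_0$ and does not depend on $\ell$. Consequently,
\[
\ell(\psi(X_0+\Delta))=\sum_i\tr\big(R_i(\Delta)\,(Y_i)_{22}\,R_i(\Delta)^\top\big)+o(\|\Delta\|^2).
\]
Each row of $R_i$ consists of at most $k-1$ linear forms in $\Delta$ and contributes a positive semidefinite form in them. We take one $\mathcal E_j$ for each nonzero row, spanned by the coefficient vectors of its entries. The bound follows because $R_i$ has at most $k^2/4$ entries.
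\end{proof}

\begin{theorem}[Exact encodings]\label{thm:exact}
Let $2\le k\le n$, and let $\varphi$ be a formula in the predicate $p$ alone. For one choice of sign and all sufficiently small $w>0$, every exact encoding of order $k$ for system~\eqref{eq:hard} has at least
\[
\frac{2(\omega(\varphi)-6)}{9k^2}
\]
blocks, regardless of its numbers of integer variables and linear inequalities.
\end{theorem}
\begin{proof}
We may assume $\omega(\varphi)>6$. If the claim fails, then for one value $r$ below the bound there are exact encodings with $r$ blocks along a sequence $w\to0$. We set $\eta=0$ and substitute the affine map of Lemma~\ref{lem:normal}. The resulting set $\mathcal K$ agrees on $\mathcal D$ with $\{G_b\ge0\ \forall b\in\B\}$.

At $w=0$ we have $G_b=s_b-Q_b(X)$. By the implicit function theorem, the equations $G_b=0$ have a locally unique solution $s=s^w(X)$, analytic near $(w,X)=(0,0)$, with $s_b^0=Q_b$. We apply Lemma~\ref{lem:curv} to the semialgebraic map $\psi(X)=(X,s^w(X))$ on a fixed small ball. For each $b$, we take $\ell$ to be the linearization of $G_b$ at $\psi(X_0)$. Concavity makes it nonnegative on $\mathcal K\cap\mathcal D$. The Hessian of $\ell\circ\psi$ is $\sum_{b'}(\partial G_b/\partial s_{b'})\nabla^2s^w_{b'}$, which tends to $\nabla^2Q_b$ uniformly on the ball as $w\to0$.

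The matrices $P_j$ are bounded by their sum, and Grassmannians are compact. Along a subsequence, the number and dimensions of the subspaces are constant, and the subspaces and matrices converge. In the limit,
\[
\nabla^2Q_b=\sum_jP_{b,j},\qquad P_{b,j}\succeq0,\qquad\operatorname{range}P_{b,j}\subseteq\mathcal E_j\qquad(b\in\B).
\]
The range $\mathcal R_b$ of $\nabla^2Q_b$ consists of the matrices $av_b^\top$ with $a$ supported on the first $d_b$ coordinates. It is the sum of the ranges of the $P_{b,j}$, so $d_b\le\sum_j\dim(\mathcal E_j\cap\mathcal R_b)$.

Any $n$ or fewer of the $\mathcal R_b$ form a direct sum, because the corresponding $v_b$ are independent. Since $\dim\mathcal E_j\le n-1$, the space $\mathcal E_j$ meets at most $n-1$ of them nontrivially, and these intersections form a direct sum inside $\mathcal E_j$. Therefore
\[
\frac{\omega(\varphi)-6}{18}\le\sum_bd_b\le\sum_j\sum_b\dim(\mathcal E_j\cap\mathcal R_b)\le\sum_j\dim\mathcal E_j\le\frac{rk^2}4,
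\]
which contradicts the choice of $r$.
\end{proof}

\subsection{Lower Bound for Approximate Encodings}
Curvature does not survive approximation, so we use a different argument. As in the rectangle method for linear programs~\cite{yannakakis}, we bound the contribution of each term in a nonnegative factorization.

\begin{lemma}\label{lem:rank}
Fix an integer $J\ge1$, and let $T\ge96$ and $\delta=T^{-3-12J}$. Let $d\le T$ and $|\B|\le T$. Define $Q_b$ on $\R^{d\times2}$ by the last formula in~\eqref{eq:Q}, using arbitrary integers $1\le d_b\le d$ and unit vectors $v_b\in\R^2$ with $|\det[v_b\ v_{b'}]|\ge T^{-3}$ for $b\ne b'$. Suppose that nonnegative Borel functions satisfy
\begin{equation}\label{eq:factor}
0\le\sum_{i=1}^mf_i(X)g_{i,b}(X')-Q_b(X-X')\le\delta
\end{equation}
for all $b\in\B$ and all $X,X'$ in the Frobenius unit ball. Then $m\ge c\,T^{-1/J}(\log T)^{-2}\sum_bd_b$, where $c>0$ depends only on $J$.
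\end{lemma}
\begin{proof}
\textit{(A random pair)} Let $\sigma_j=T^{-1-6(J-j)}$ for $0\le j\le J$, so that $\delta=\sigma_0^2/T$. With independent standard Gaussian matrices $\Xi_0',\Xi_0,\dots,\Xi_J$, we set
\[
Z_J=0,\qquad Z_{j-1}=Z_j+\sigma_j\Xi_j,\qquad X=Z_0+\sigma_0\Xi_0,\qquad X'=Z_0+\sigma_0\Xi_0'.
\]
We extend $f_i$ and $g_{i,b}$ by zero outside the ball. By Markov's inequality, $X$ or $X'$ leaves the ball with probability at most $8/T\le1/12$. The variable $Q_b(X-X')$ has mean $2\sigma_0^2d_b$, and its second moment is at most three times its squared mean. The Cauchy--Schwarz inequality and~\eqref{eq:factor} then give
\begin{equation}\label{eq:total}
\sum_i\sum_b\E[f_i(X)g_{i,b}(X')]\ge\sigma_0^2\sum_bd_b.
\end{equation}
It remains to show that each $i$ contributes $O(\sigma_0^2T^{1/J}\log^2T)$.

We drop the index $i$. Unless all its products vanish, we can scale so that $\sup f=1$ and $g_b\le5$. The contribution is
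\[
\int_0^1\!\!\int_0^5P(\alpha,\beta)\,d\beta\,d\alpha,\qquad P(\alpha,\beta):=\sum_b\Pr[f(X)>\alpha,\ g_b(X')>\beta].
\]
Fix $\alpha<1$ and $\beta$ with $h^2:=\alpha\beta-\delta>0$, $h>0$. Let $\phi_b(Y)=\inf\{Q_b(Y-Y')^{1/2}:f(Y')>\alpha\}$, and let $I_b(Y)$ be the indicator of $\phi_b(Y)\ge h$. The function $\phi_b$ is $1$-Lipschitz and depends only on $Yv_b$. If $f(X)>\alpha$, then every $\phi_b(X)$ is zero. If $g_b(X')>\beta$, then $I_b(X')=1$ by~\eqref{eq:factor}.

\textit{(Large gaps)} Given $X+X'$, the difference $\phi_b(X')-\phi_b(X)$ is an odd $2$-Lipschitz function of $(X'-X)/2$, whose entries are independent $\mathcal N(0,\sigma_0^2/2)$. Gaussian concentration gives
\begin{equation}\label{eq:large}
P(\alpha,\beta)\le T\exp\big(-h^2/(4\sigma_0^2)\big).
\end{equation}

\textit{(Arbitrary gaps)} Let $\nu=\sum_bI_b(X)$ and $\nu_j=\E[\nu\mid Z_j]$. Since $X$ and $X'$ are independent and identically distributed given $Z_0$, we have $P(\alpha,\beta)\le\E[\mathbf 1_{\nu=0}\,\nu_0]$. We claim that
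\begin{equation}\label{eq:variance}
\E[(\nu-\nu_j)^2\mid Z_{j+1}]\le1+\nu_{j+1}\qquad(0\le j<J).
\end{equation}
Expand the square over pairs $(b,b')$. The diagonal terms sum to at most $\nu_{j+1}$. For $b\ne b'$, let $\Theta=X-Z_j$, whose entries have variance at most $2\sigma_j^2$, and let $\Theta'$ be an independent copy. Define $\Theta''$ by $\Theta''v_b=\Theta v_b$ and $\Theta''v_{b'}=\Theta'v_{b'}$. The $(b,b')$ term equals
\[
\E\big[(I_bI_{b'})(Z_j+\Theta)-(I_bI_{b'})(Z_j+\Theta'')\mid Z_{j+1}\big].
\]
Given $\Theta$, $\Theta'$, and $Z_{j+1}$, the two arguments are Gaussian with covariance $\sigma_{j+1}^2I$. Their total variation distance is at most $\|\Theta''-\Theta\|_F/(2\sigma_{j+1})$. Moreover,
\[
\E\|\Theta''-\Theta\|_F\le T^3\,\E\|(\Theta'-\Theta)v_{b'}\|\le2T^{7/2}\sigma_j.
\]
Each off-diagonal term is thus at most $T^{-2}$, which proves~\eqref{eq:variance}.

Let $L=(T+1)^{1/J}$. Since $0\le\nu_j\le T$, there is a first $j<J$ with $1+\nu_{j+1}\le L(1+\nu_j)$, and it satisfies $\nu_j\ge\nu_0$. If $\nu=0$ and $\nu_0\ge1$, then for this $j$,
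\[
\nu_0\le\nu_j\le\frac{2\nu_j^2}{1+\nu_j}\le2L\,\frac{(\nu-\nu_j)^2}{1+\nu_{j+1}}.
\]
We bound the right side by its sum over all $j<J$ and apply~\eqref{eq:variance}. This gives
\begin{equation}\label{eq:any}
P(\alpha,\beta)\le1+2JL.
\end{equation}

\textit{(Integration)} For $0<x\le5$, the region $\alpha\beta\le x$ has area $x(1+\log(5/x))$. On $\alpha\beta\le\delta$ we use $P\le T$, which contributes $O(\sigma_0^2\log T)$. On $\delta<\alpha\beta\le\delta+4\sigma_0^2\log(T/\sigma_0^2)$, the bound~\eqref{eq:any} contributes $O(\sigma_0^2T^{1/J}\log^2T)$. Elsewhere $P\le\sigma_0^2$ by~\eqref{eq:large}. Comparison with~\eqref{eq:total} completes the proof.
\end{proof}

\begin{theorem}[Approximate encodings]\label{thm:approx}
For each $\gamma\in(0,1)$ and $\kappa>0$ there is $C'$ such that the following holds for all large $T$. Take system~\eqref{eq:hard} with $n=2$, $\mu_0=e_1/4$, and $w=T^{-C'}$, and let $\varphi=\always_{[0,T]}p$. Every $T^{-2C'}$-accurate encoding of order two without integer variables has at least $T^{2-\gamma}$ blocks and linear inequalities in total.
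\end{theorem}
\begin{proof}
Fix an integer $J>1/\gamma$, and let $C'=C+6+12J$ with $C$ from Lemma~\ref{lem:normal}. Let the encoding have $r$ constraints, where we may assume $r\le T^2$. We set $\eta=0$, substitute the affine map of Lemma~\ref{lem:normal}, and restrict to $\mathcal D$. This gives a convex set $\mathcal C$ described by $r_1=r+O(T)$ constraints. Let $\delta_1=2wT^C$. The accuracy is $w^2$, so Lemma~\ref{lem:normal} shows that $s_b\ge Q_b(X)-\delta_1$ on $\mathcal C$. It also shows that $\mathcal C$ contains every point of $\mathcal D$ with $s_b=Q_b(X)+\delta_1$ for all $b$.

The affine function $s_b-Q_b(X')-\langle\nabla Q_b(X'),X-X'\rangle+\delta_1$ is therefore nonnegative on $\mathcal C$. Evaluating~\eqref{eq:dual} at the points just described gives
\[
Q_b(X-X')+2\delta_1=\sum_{i=0}^{r_1}\langle M_i(X),Y_{i,b}(X')\rangle\le1
\]
for $\|X\|_F,\|X'\|_F\le1/(8\sqrt2)$, where $M_0=1$. All factors are positive semidefinite of order at most two, and we choose them semialgebraically.

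Consider a term of order two. If all its matrices $M$, or all its matrices $Y$, have a common kernel vector, the term is already a product of nonnegative functions. Otherwise we rescale, in the spirit of~\cite{briet}. A finite sum of the $Y$ is positive definite, so the closed convex hull of the $M$ is compact, and this hull contains a positive definite matrix. After a congruence that preserves the inner products, $I$ maximizes the determinant on the hull. Then $\tr M\le2$ by first-order optimality, and $\tr Y=\langle I,Y\rangle\le1$.

By~\cite{btn}, a system of $O(\log(1/\delta_1))$ homogeneous linear inequalities projects to a cone between $\{M\succeq0\}$ and $\{M:M+\delta_1(\tr M)I\succeq0\}$. Farkas' lemma then writes $\langle M,Y\rangle+\delta_1\tr M\tr Y$ as a sum of that many products of a nonnegative function of $M$ and a nonnegative function of $Y$. We again choose these semialgebraically. The added error lies in $[0,2\delta_1]$.

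We have obtained $m=O(r_1\log T)$ nonnegative products whose sum exceeds $Q_b(X-X')$ by an amount between zero and $O(wT^{C+2})$. We rescale $X$ to the unit ball and normalize the $v_b$, whose squared norms lie in $[1,2]$. By~\eqref{eq:Q}, their pairwise determinants are $\Omega(T^{-2})$ in absolute value. For large $T$, Lemma~\ref{lem:rank} applies with $\sum_bd_b=\Omega(T^2)$. Hence $r+O(T)=\Omega(T^{2-1/J}/\log^3T)$, which proves the claim.
\end{proof}

\section{Examples}
\subsection{Light-Dark Domains with Coupled Dynamics}
Suppose $V_t(\mu)=I/m(\mu)$, where $m$ is a maximum of affine or concave quadratic functions as in~\cite{han}. The vectors $g_j$ are then unnecessary. We can replace~\eqref{eq:weights} by one variable $m_t$ bounded above by the selected piece, and $\mathcal N_t(y,s)$ by $\|y\|^2\le m_ts$. Both statements of Lemma~\ref{lem:sensor} remain true for $l=1$. Constraints~\eqref{eq:adjoint} and~\eqref{eq:atoms} thus give explicit MISOCPs for the reach-avoid and cautious-motion tasks of~\cite{han} with a double integrator, correlated process noise, or a correlated prior.

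\subsection{Dependence on the Specification}
Table~\ref{tab:size} applies Theorems~\ref{thm:soc}--\ref{thm:exact} to four tasks. The worst case is over systems of fixed dimensions with, for example, one affine sensor piece and $\chi\le3$. The witnesses of the reach, dwell, and safety tasks are single times, windows of $L+1$ times, and the whole horizon. A witness of the patrol task meets every window of $L+1$ times, and by minimality it meets each at most twice. This gives the listed weights.

\begin{table}[ht]
\caption{Worst-case number of blocks in an exact encoding, for one risk predicate $p$, fixed $n\ge2$, and $1\le L\le T/2$.}
\label{tab:size}
\centering
\begin{tabular}{llcc}
\toprule
Task & Formula & Order $2\le k\le n$ & Order $n+1$\\
\midrule
Reach & $\eventually_{[0,T]}p$ & $\Theta(T)$ & $O(T)$\\
Dwell & $\eventually_{[0,T-L]}\always_{[0,L]}p$ & $\Theta(LT)$ & $O(T)$\\
Patrol & $\always_{[0,T-L]}\eventually_{[0,L]}p$ & $\Theta(T^2/L)$ & $O(T)$\\
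Safety & $\always_{[0,T]}p$ & $\Theta(T^2)$ & $O(T)$\\
\bottomrule
\end{tabular}
\end{table}

In the first three rows, the upper bound for order two uses the further binary variables of Theorem~\ref{thm:soc}. The safety task with one affine piece needs no integer variables, so Theorem~\ref{thm:soc} also matches Theorem~\ref{thm:approx} up to a factor $O(T^\gamma)$.

\section{Conclusion}
For bounded workspaces and inputs and the sensors of Assumption~\ref{as:sensor}, RiSTL planning in Gaussian belief space is an exact MISOCP for all linear dynamics. For formulas in one risk predicate, the witness weight gives the worst-case number of cones. In fixed dimension, larger blocks improve this by at most a constant factor until their order exceeds the state dimension. Our lower bounds concern encodings of the feasible set and use small process noise. They do not rule out small approximate encodings at a fixed noise level, and we have not compared solver running times.

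\end{document}
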